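\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\title{On the Space Complexity of MapReduce}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\newcommand{\mrc}{\textup{MRC}}
\newcommand{\SPACE}{\textup{SPACE}}
\newcommand{\EQ}{\textup{EQ}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Add}{\textsc{Add}}

\begin{document}
\maketitle

\begin{abstract}
We ask how much space a sequential machine needs to simulate MapReduce. In the
uniform deterministic model of Fish~et~al., we show that $R$ rounds on
polynomially many processors, each with memory $S$, can be simulated in space
$O(S+R\log n)$, however much time the processors take. The direct simulations
need either space $RS$ or the memory of the whole cluster. We derive
unconditional lower bounds in the same model. With memory $o(n)$ per
processor, the PSPACE-complete problem of regular expression equivalence
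requires $\Omega(n/\log n)$ rounds on polynomially many processors, and
$\Omega(\sqrt{n/\log n})$ rounds on any number of processors. We also prove
unconditional hierarchy theorems for memory and, in a restricted range, for
time; in both, the larger class is allowed exponential time per processor. The
proofs build on the tree evaluation algorithm of Cook and Mertz.
\end{abstract}

\section{Introduction}

MapReduce~\cite{DeanG08} is meant for data that no single computer can hold.
The data is spread over many processors, which work separately and exchange
their results in a sequence of rounds. A cluster therefore offers two things
that one of its processors does not: it performs many steps at once, and it
has far more memory in which to keep intermediate results.

Karloff~et~al.~\cite{Karloff10} formalized this kind of computation as the
class MRC. Fish~et~al.~\cite{Fish15} gave a uniform version of the definition,
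which made it possible to compare MRC with classical complexity classes. They
proved that a constant number of rounds can simulate space $o(\log n)$, and
that the Exponential Time Hypothesis (ETH) implies hierarchies for rounds and
for time. In the opposite direction they simulate MRC in space $O(n^2)$, by
writing down the memory of the entire cluster.

In this paper we ask whether that memory is needed. A sequential machine can
avoid storing the cluster by recomputing each message when it is required, but
then it holds one processor's memory for every round. For $R$ rounds and
memory $S$ per processor, this takes space about $RS$. One might expect this
to be the true cost, so that each round is worth another $S$ bits of
sequential space.

We show that a round is worth at most $O(\log n)$ bits. After fixing the model
(Section~\ref{sec:models}), we prove that a uniform deterministic MapReduce
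computation on polynomially many processors can be simulated in space
$O(S+R\log n)$, with no restriction on the time used by the processors
(Section~\ref{sec:space}). Thus, for up to $S/\log n$ rounds, whatever a
cluster decides can be decided with a constant multiple of the memory of one
processor, given read-only access to the input and enough time. If the
processors are multitape Turing machines running in time $T$, and $R$ and $T$
are polynomial, then $S$ can be replaced by $\sqrt{RT\log n}$.

These simulations give lower bounds for uniform deterministic MapReduce that
need no complexity hypothesis (Section~\ref{sec:hierarchy}). Fish~et~al.\
showed that two rounds suffice to match a string against a fixed regular
expression. We show that, with sublinear memory, deciding whether two given
regular expressions are equivalent takes $\Omega(n/\log n)$ rounds on
polynomially many processors, and $\Omega(\sqrt{n/\log n})$ rounds on any
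number of processors. Recomputation gives only $\Omega(n/S)$, which is no fixed
power of $n$ for MRC, where the exponent of $S$ may be arbitrarily close to
$1$. We also prove that, when local time is unrestricted, there is a problem
that takes one round with memory $O(S)$ and $\Omega(S/\log n)$ rounds with
memory $o(S)$ on polynomially many processors. Finally, we separate one round
of exponential time from $n^\alpha$ rounds of time $n^\beta$ whenever
$\alpha<1$ and $\alpha+\beta<2$. We end with some questions that remain open
(Section~\ref{sec:open}).

\section{Background and Previous Work}

\subsection{MapReduce}

Most work on MapReduce, and on the closely related BSP~\cite{Valiant90} and
MPC~\cite{BeameKS13} models, concerns algorithms. The general simulations
mostly run from classical models into MapReduce: they cover
PRAMs~\cite{Karloff10}, sublogarithmic space~\cite{Fish15}, and shallow
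circuits~\cite{RVW18,FreiW19}.

Lower bounds are scarcer. Roughgarden~et~al.~\cite{RVW18} proved unconditional
bounds of order $\log_S n$ rounds, which is a constant when $S$ is a power of
$n$. They also showed that an asymptotically better bound for a problem in P,
against polynomially many processors, would separate P from $\textup{NC}^1$.
Larger bounds are known for restricted kinds of messages~\cite{BeameKS13},
under conjectures about graph connectivity~\cite{GKU19,NanongkaiS20}, and
relative to a random oracle~\cite{ChungHS20}. Others come from comparing the
total work of a protocol with the sequential time that a problem
needs~\cite{Fish15,Lingas26}, and so depend on a fixed bound on local time.

Our round lower bounds make none of these assumptions. They avoid the barrier
of~\cite{RVW18} because they concern uniform algorithms, and problems that are
not known to lie in P.

\subsection{Complexity}

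We write $\SPACE(s)$ for the languages decided by a deterministic Turing
machine with a read-only input and $O(s)$ work space. The space hierarchy
theorem of Stearns~et~al.~\cite{SHL65} turns a space-efficient simulation of
any model into a lower bound for that model. Meyer and
Stockmeyer~\cite{MeyerS72,StockmeyerM73} showed how to transfer space lower
bounds to problems about regular expressions.

Our main tool is the algorithm of Cook and Mertz~\cite{CookM24} for evaluating
a tree of functions; see also the exposition of Goldreich~\cite{Goldreich24}.
It lets all levels of a recursion share the same registers.
Williams~\cite{Williams25} used it, together with the division of a
computation into time blocks~\cite{HPV77}, to simulate multitape time $t$ in
space $O(\sqrt{t\log t})$. Shalunov~\cite{Shalunov25} applied it directly to
evaluate circuits of size $t$ in the same space. These are the results closest
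to ours, and the plan of reducing a simulation to tree evaluation and then
diagonalizing is Williams's.

Both of those bounds grow with the total work of the computation, so they say
nothing when local time is unrestricted. For local time $T$, applying
Williams's theorem to each processor separately gives space about $R\sqrt T$.
What we add is the application to MapReduce. Its communication pattern depends
on the data and is too large to store, but it can be replaced by a fixed
shallow circuit. The number of processors then enters the space bound only
through its logarithm.

\section{Models}\label{sec:models}

In this section we recall the uniform model of~\cite{Fish15}. We keep track of
memory and total communication as separate parameters, since our results hold
well outside the range that MRC allows.

\subsection{MapReduce and MRC}

\begin{definition}
A \emph{program} consists of a deterministic multitape Turing machine
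$M(m,r,n,y)$ and a number of rounds $R=R(n)$. On input $x\in\{0,1\}^n$, let
$U_0$ be the list of key-value pairs $\langle i,x_i\rangle$. Round
$r=1,\dots,R$ has three steps.
\begin{enumerate}
\item The \emph{mapper} $M(1,r,n,-)$ is run on each pair of $U_{r-1}$. Each
run outputs a list of pairs, and together these form the list $V_r$.
\item The \emph{shuffle} groups the values in $V_r$ by key.
\item The \emph{reducer} $M(0,r,n,-)$ is run on each key and its values. Each
run outputs the key and a new list of values, and the resulting pairs form
$U_r$.
\end{enumerate}
The program accepts $x$ if $U_R$ is empty.
\end{definition}

\begin{definition}
A program has \emph{memory} $S(n)$ if every run of $M$ in a computation on $n$
bits uses at most $S$ tape cells, including its input and output. It has
\emph{time} $T(n)$ if every such run takes at most $T$ steps. It has
\emph{volume} $W(n)\ge\max(n,S)$ if each list $U_r$ and $V_r$ has total length
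at most $W$.
\end{definition}

A reducer receives its values in an unspecified order, and the answer and the
resource bounds must hold for every order. For polynomial $S$, polynomial
volume is the same as a polynomial number of processors. As usual we consider
only constructible bounds. We assume that $R$, $S$, $\log W$, and $T$ when it
is polynomial, are integers computable from $1^n$ in space $O(\log n)$.

\begin{definition}
A language is in $\mrc[f(n),g(n)]$ if, for some constant $c<1$, it is decided
by a program with $O(f(n))$ rounds, time $O(g(n))$ and memory $O(n^c)$, in
which each $V_r$ has $O(n^c)$ distinct keys. We write $\mrc[f(n),\infty]$ when
there is no bound on time.
\end{definition}

Each key has at most $S$ values and each pair has length at most $S$, so these
programs have volume $O(n^3)$.

\subsection{Uniformity}

Two features of the model are essential to our proofs. The first is that all
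mappers and reducers are runs of one machine, whose work space counts toward
$S$. Some restriction of this kind is necessary, since nonuniform MRC contains
undecidable languages~\cite{Fish15}. The second is that the messages a
processor receives also count toward $S$, as they do in~\cite{Fish15}. We make
no claim about nonuniform programs, or about programs whose processors toss
private coins.

\subsection{Other Models of Parallel Computation}

Consider a uniform deterministic BSP or MPC algorithm with polynomially many
processors and memory $S\ge n^{\Omega(1)}$, where $S$ includes work space and
addressed messages. Such an algorithm is a program whose keys are processor
numbers. A constant number of preliminary rounds pack the input into blocks
and create a pair for each processor, and a processor keeps its state by
sending it to itself. Our simulations and lower bounds therefore apply to
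these algorithms as well.

\section{MapReduce in Small Space}\label{sec:space}

In this section we prove the two simulations, beginning with a sketch of the
first. Each output bit of a mapper or reducer is a function of $O(S)$ bits, so
we may regard it as a single gate of fan-in $O(S)$. The shuffle can be
computed by an ordinary circuit of depth $O(\log W)$, and any $\log S$
consecutive levels of that circuit can be merged into gates of fan-in $S$. The
whole computation thus becomes a circuit of depth $O(R\log W/\log S)$ with
large gates. The Cook--Mertz algorithm evaluates such a circuit with $O(S)$
shared bits and $O(\log S)$ further bits per level.

\begin{theorem}\label{thm:main}
If $L$ is decided by a program with $R$ rounds, memory $S$ and volume $W$,
then $L\in\SPACE(S+R\log W)$.
\end{theorem}

The proof uses three lemmas. The first is the algorithm of Cook and
Mertz~\cite{CookM24}. We include a proof because we need it for implicitly
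given circuits with one-bit values, several of which must share a register.

\begin{lemma}\label{lem:cm}
Consider a circuit of depth $h$ in which each gate computes a Boolean function
of at most $d\ge2$ children. Suppose that space $s$ suffices to name the output
gate, to recognize and read an input, to find the $j$-th child of a named
gate, and to evaluate the function of a named gate on any given arguments.
Then the output can be computed in space $O(s+d+h\log d)$.
\end{lemma}

\begin{proof}
Let $b=\lceil\log d\rceil$ and $q=\lceil d/b\rceil$. Let $\F$ be the field with
$2^{2b}$ elements, which can be constructed by exhaustive search in space
$O(b)$. Choose $e_1,\dots,e_b\in\F$ linearly independent over $\F_2$, and let
$H$ be their span. We encode the arguments of a gate $v$, $b$ at a time, as a
point of $H^q$. Ignoring unused bits, its function becomes a map
$f_v:H^q\to\{0,1\}$, which is extended by the polynomial
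\[
 \hat f_v(z)=\sum_{a\in H^q}f_v(a)\prod_{t=1}^q\;
 \prod_{u\in H\setminus\{a_t\}}\frac{z_t-u}{a_t-u}.
\]
This sum can be evaluated term by term in space $O(s+qb)=O(s+d)$. Since
$q\le2^b$, the total degree of $\hat f_v$ is at most $q(2^b-1)<|\F|-1$.

The sum of $\lambda^j$ over the nonzero $\lambda\in\F$ is $1$ for $j=0$, and
is $0$ for $0<j<|\F|-1$. Expanding in powers of $\lambda$, we get
\begin{equation}\label{eq:cm}
 \sum_{\lambda\ne0}\hat f_v(\lambda\tau+y)=\hat f_v(y)
 \qquad\text{for all }\tau,y\in\F^q.
\end{equation}

We keep $q+1$ registers, each holding an element of $\F$. We define a
procedure $\Add(v,\rho,\gamma)$ that, whatever the registers contain, adds
$\gamma$ times the value of $v$ to register $\rho$ and leaves the others as it
found them. This is immediate if $v$ is an input. Otherwise let
$z_1,\dots,z_q$ be the registers other than $\rho$, and do the following for
each nonzero $\lambda\in\F$.
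\begin{enumerate}
\item Multiply $z_1,\dots,z_q$ by $\lambda$.
\item For each child $u$ of $v$, call $\Add(u,z_t,e_p)$, where $u$ supplies
bit $p$ of coordinate $t$ in the encoding of the arguments.
\item Add $\gamma\hat f_v(z_1,\dots,z_q)$ to $\rho$.
\item Repeat step 2, and then divide $z_1,\dots,z_q$ by $\lambda$.
\end{enumerate}
Let $\tau$ be the initial contents of $z_1,\dots,z_q$, and let $y\in H^q$
encode the values of the children. By induction on depth, these registers hold
$\lambda\tau+y$ after step~2. Since $\F$ has characteristic two, they hold
$\tau$ again after step~4. By~\eqref{eq:cm}, the total added to $\rho$ is
$\gamma\hat f_v(y)=\gamma f_v(y)$, as required.

To obtain the output, we set the registers to zero and call $\Add$ on the
output gate with $\gamma=1$. The registers take $O(d)$ bits. Each level of the
recursion stores a register number, $\gamma$, $\lambda$, a step number and a
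child number, which is $O(\log d)$ bits. Gate names are not kept on the stack.
When the name of the current gate is needed, we recompute it in space $O(s)$
by following the child numbers from the output gate. The space for step~3 is
reused, since that step makes no recursive calls.
\qed\end{proof}

It is convenient to describe a computation as a sequence of \emph{stages},
each reading the output bits of the one before, and each having $N^{O(1)}$
gates for a parameter $N\ge n$. A \emph{routing stage} is a circuit of fan-in
two and depth $O(\log N)$. A \emph{$B$-local stage} is a single layer of gates
of fan-in $O(B)$. A sequence of $K$ stages is \emph{uniform} if its wiring and
routing gates are computable in space $O(\log N+\log K)$, and the functions of
its local gates are computable in space $O(B+\log N+\log K)$.

\begin{lemma}\label{lem:stages}
Let $2\le B\le N^{O(1)}$. If $L$ is decided by a uniform sequence of $K$
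routing and $B$-local stages, then $L\in\SPACE(B+K\log N)$.
\end{lemma}

\begin{proof}
From a gate $v$ of a routing stage, follow every path backward for
$\lfloor\log B\rfloor$ steps, stopping early at an input of the stage. There
are at most $B$ such paths. Declare their endpoints to be the children of $v$,
and let the function of $v$ be the formula traced out by the paths. Both can
be computed in space $s=O(B+\log N+\log K)$.

Each stage now has depth $O(1+\log N/\log B)$, and all gates have fan-in
$O(B)$. By Lemma~\ref{lem:cm}, the output can be computed in space
\[
 O\Bigl(s+B+K\Bigl(1+\frac{\log N}{\log B}\Bigr)\log B\Bigr)=O(B+K\log N).
\]
\qed\end{proof}

Next we express the communication as routing stages. We write a pair as
$\#\,k\,\$\,v$, and a key with a list of values as
$\#\,k\,\$\,v_1\,\$\,v_2\cdots$. In both cases the $\#$ and the key are
\emph{key cells}, and the remaining cells are \emph{value cells}. An
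\emph{array} consists of $W$ buffers of $S$ cells each, padded with blanks. To
\emph{shuffle} an array whose buffers hold lists of pairs is to produce an
array with one buffer for each distinct key, holding that key and all its
values. To \emph{split} an array whose nonblank buffers each hold a key and a
list of values is to produce an array with one buffer for each pair.

\begin{lemma}\label{lem:shuffle}
There are uniform routing stages, with $N=W$, that shuffle and split an array
correctly whenever the result fits in an array.
\end{lemma}

\begin{proof}
Order the input cells by buffer and then by position. We show that in both
operations, output buffer $g$ is a subsequence of the input cells.

For the shuffle, identify each pair by the position of its $\#$. Two pairs
\emph{match} if their keys are equal, and a pair is a \emph{leader} if it
matches no earlier pair. Select for buffer $g$ the key cells of the $g$-th
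leader, and the value cells of all pairs that match it, including itself. The
leader comes first among these pairs, so the selected cells spell the key
followed by its values.

For the split, select for buffer $g$ the value introduced by the $g$-th $\$$
in the array, with that $\$$, and the key cells of the buffer that contains
it. The selected cells spell the $g$-th pair.

In either case, cell $t$ of output buffer $g$ copies the input cell $p$ such
that $p$ is selected for $g$ and exactly $t$ cells $p'\le p$ are selected for
$g$. It is blank if there is no such $p$. All these conditions are built from
tests on single cells by a constant number of layers of negations,
conjunctions, disjunctions and counts, each over $W^{O(1)}$ bits. Each of
these operations has fan-in two circuits of size $W^{O(1)}$ and depth
$O(\log W)$, constructible in space $O(\log W)$ (see,
e.g.,~\cite{Vollmer99}).
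\qed\end{proof}

We can now prove Theorem~\ref{thm:main}.

\begin{proof}
A first routing stage writes $\langle i,x_i\rangle$ into buffer $i$. Each round
then consists of four stages: run the mapper on every buffer, shuffle, run the
reducer on every buffer, and split. A last routing stage tests whether the
array is blank.

In a map or reduce stage, each output bit depends only on the $O(S)$ bits of
one buffer. Lemma~\ref{lem:cm} evaluates gates on all possible arguments, so
these functions must be total. We therefore run $M$ with a limit of $S$ cells
and a clock of $2^{O(S)}$ steps that exceeds its number of configurations. We
output a blank buffer if the input is blank or malformed, or if a limit is
exceeded. This takes space $O(S)$ and does not affect any run that occurs in
an execution of the program.

The memory bound ensures that the input and output of each such run fit in one
buffer. The volume bound ensures that $W$ buffers suffice for the pairs and for
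the keys. By induction on $r$, the array after round $r$ therefore holds the
list $U_r$ of a legal execution. We have a uniform sequence of $4R+2$ stages
deciding $L$, and Lemma~\ref{lem:stages} with $B=S$ and $N=W$ gives the
result.
\qed\end{proof}

The theorem has content even when nothing is assumed about the number of
processors, because that number cannot grow too quickly.

\begin{corollary}\label{cor:space}
Let $L$ be decided by a program with $R$ rounds and memory $S\le n^{O(1)}$.
Then $L\in\SPACE(S+R^2\log n)$. If the volume is polynomial, then
$L\in\SPACE(S+R\log n)$. In particular, for every $\alpha<1$,
\[
 \mrc[n^\alpha,\infty]\subseteq\bigcup_{\gamma<1}\SPACE(n^\gamma).
\]
\end{corollary}

\begin{proof}
Each run of $M$ consumes at least one pair and produces at most $S$ pairs,
each of length at most $S$. So the volume is at most $nS^{2R+1}$, and we may
take $\log W=O(R\log n)$. The other statements are immediate.
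\qed\end{proof}

We now take local time into account. The idea, as in~\cite{Williams25}, is that
in $B$ steps a Turing machine sees only $O(B)$ cells. A processor with large
memory can therefore be traded for additional stages with small gates.

\begin{theorem}\label{thm:time}
If $L$ is decided by a program with $R$ rounds, time $T$ and volume $W$, all
polynomial in $n$, then
\[
 L\in\SPACE\bigl(\sqrt{RT\log n}+R\log n\bigr).
\]
\end{theorem}

\begin{proof}
Let $B\ge2$ be an integer of order $\sqrt{RT\log n}$. We use the stages from
the proof of Theorem~\ref{thm:main}, with $N=n$, and replace each map or
reduce stage as follows.

A routing stage turns each buffer into an initial configuration of $M$. This
consists of the state and $S$ cells of each tape, with the head positions
marked. A blank buffer becomes a halted configuration with blank output. We
then repeat three stages $\lceil T/B\rceil$ times, on all configurations in
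parallel.
\begin{enumerate}
\item A routing stage copies out the state and the $2B+1$ cells around each
head.
\item A $B$-local stage performs $B$ steps of $M$ on these copies, doing
nothing once $M$ has halted. The old configuration is passed along unchanged.
\item A routing stage writes the copies back around the old head positions.
\end{enumerate}
The first and third stages are selections controlled by the head marks, so
they have depth $O(\log n)$. The gates of the second read $O(B)$ bits and can
be evaluated in space $O(B)$; we let them output $0$ on malformed arguments.
Afterwards a routing stage copies each output tape into its buffer.

There are $K=O(R+RT/B)$ stages in all. Lemma~\ref{lem:stages} gives space
$O(B+R\log n+RT\log n/B)$, which is the stated bound.
\qed\end{proof}

For one round and one reducer that receives the whole input, this is the
bound of Williams. The theorem says that polynomially many machines running
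side by side for time $RT$ cost no more space than one, apart from $O(\log n)$
bits for each round of communication.

\begin{remark}
The term $S$ in Theorem~\ref{thm:main} cannot be replaced by $o(S)$, as the
language in the proof of Theorem~\ref{thm:memory} shows. The other term would
be hard to improve. By cutting a circuit into slices, as in~\cite{RVW18}, a
program with memory $n^{1/3}$ and polynomial volume can evaluate uniform
circuits of polynomial size and depth $\sqrt n$ in $O(\sqrt n/\log n)$ rounds.
A bound of $O(S)+o(R\log W)$ would thus evaluate all such circuits in space
$o(\sqrt n)$. We know of no such improvement to Borodin's simulation of depth
by space~\cite{Borodin77}.
\end{remark}

\section{Lower Bounds and Hierarchy Theorems}\label{sec:hierarchy}

In this section we prove three consequences of the simulations. The first is a
lower bound on rounds for a natural problem. Let $\EQ$ be the set of pairs of
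regular expressions over $\{0,1\}$, built with union, concatenation and star,
that denote the same language. Instances are written in binary, with a
constant number of bits per symbol, and may be padded to any greater length.

\begin{theorem}\label{thm:lower}
Every program that decides $\EQ$ has $S+R\log W=\Omega(n)$. In particular, if
$S=o(n)$, then $R=\Omega(n/\log n)$ when the volume is polynomial, and
$R=\Omega(\sqrt{n/\log n})$ whatever the volume.
\end{theorem}

The second concerns memory per processor, a parameter whose role
Fish~et~al.\ left open. It says that a loss of more than a constant factor in
memory cannot be made up by polynomially many processors in $o(S/\log n)$
rounds.

\begin{theorem}\label{thm:memory}
Let $\log^2n\le S\le n$. There is a language $L$ with the following
properties.
\begin{enumerate}
\item $L$ is decided in one round by a single reducer, with memory $O(S)$ and
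time $2^{O(S)}$.
\item Every program that decides $L$ with memory $o(S)$ and polynomial volume
has $\Omega(S/\log n)$ rounds, whatever its time.
\end{enumerate}
\end{theorem}

The third concerns time. Fish~et~al.\ proved from the ETH that, for all
$\alpha$ and $\beta$, one round with a large enough polynomial time bound is
not contained in $\mrc[n^\alpha,n^\beta]$. In a range of exponents we can
dispense with the hypothesis, at the price of exponential time.

\begin{theorem}\label{thm:timehierarchy}
For all rational $\alpha,\beta\ge0$ with $\alpha<1$ and $\alpha+\beta<2$,
\[
 \mrc[1,2^n]\not\subseteq\mrc[n^\alpha,n^\beta].
\]
\end{theorem}

All three use the space hierarchy theorem~\cite{SHL65}, in a form where the
hard language looks at very little of its input.

\begin{lemma}\label{lem:diagonal}
Let $\log^2n\le S\le n$. There is a language $L_S\in\SPACE(S)$ such that
membership of $x$ depends only on $n=|x|$ and the first $\lfloor\log n\rfloor$
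bits of $x$, and every Turing machine deciding $L_S$ uses space $\Omega(S)$ on
some input of each sufficiently large length.
\end{lemma}

\begin{proof}
Read the first $\lfloor\log n\rfloor$ bits of $x$ as the index $e$ of a Turing
machine, allowing leading zeros. Let $x'$ consist of these bits followed by
zeros up to length $n$. Simulate machine $e$ on $x'$, stopping if its encoded
configuration exceeds $S$ bits or it takes more than $2^S$ steps. Put $x$ in
$L_S$ unless the simulation accepts. This takes space $O(S)$, because any bit
of $x'$ can be produced from $e$ and $n$.

Suppose machine $e$ decides $L_S$. For each large $n$ there is a string $x'$
of length $n$ that encodes $e$ in this way. On that string the simulation must
exceed one of its limits, since otherwise machine $e$ would give the wrong
answer. A fixed machine that halts using space $s$ has configurations of
$O(s+\log n)$ bits and takes $2^{O(s+\log n)}$ steps. Since $S\ge\log^2n$, in
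either case $s=\Omega(S)$.
\qed\end{proof}

To pass to regular expressions we use the reduction of Meyer and
Stockmeyer~\cite{MeyerS72,StockmeyerM73}. We recall the proof, since its
linear length matters here.

\begin{lemma}\label{lem:regex}
For every $L\in\SPACE(n)$ there is a map, computable in logarithmic space, from
strings $x$ to regular expressions $E_x$ of length $O(|x|)$, such that $x\in L$
if and only if $E_x$ does not denote $\{0,1\}^*$.
\end{lemma}

\begin{proof}
Take a deterministic one-tape machine for $L$ that uses $n+O(1)$ cells. Write
its configurations as strings of a common length $m=n+O(1)$ over an alphabet
$\Delta$, each beginning with a separator, with the state stored in the
scanned cell. Let $z$ be the infinite concatenation of its configurations on
$x$, where a halting configuration repeats forever. There is a fixed function
$\varphi$ such that $z_{i+m}=\varphi(z_{i-1},z_i,z_{i+1})$ for all $i\ge2$.
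This rule and the symbols $z_1,\dots,z_{m+1}$ determine $z$.

By adding dummy symbols, identify $\Delta$ with $\{0,1\}^k$ for a constant
$k\ge2$. Write $\overline a$ for the union of all symbols other than $a$, and
let $A$ be the set of symbols containing the accepting state. Let $E_x$ be the
union of a fixed expression for the strings whose length is not a multiple of
$k$, the expression $(\Delta\setminus A)^*$, and the two expressions
\begin{gather*}
 \bigl(\overline{z_1}\cup z_1(\overline{z_2}\cup z_2(\cdots
 (\overline{z_m}\cup z_m\overline{z_{m+1}})\cdots))\bigr)\Delta^*,\\
 \bigcup_{a,b,c\in\Delta}\Delta^*\,abc\,\Delta^{m-2}\,
 \overline{\varphi(a,b,c)}\,\Delta^*,
\end{gather*}
where $\Delta^{m-2}$ is written out in full. This has length $O(n)$ and can be
produced in logarithmic space. The strings it misses are exactly the prefixes
of $z$ that contain a symbol of $A$, and there is such a prefix if and only if
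$x\in L$.
\qed\end{proof}

We begin with the proof of Theorem~\ref{thm:lower}.

\begin{proof}
Let $\sigma=S+R\log W$. By Theorem~\ref{thm:main}, $\EQ\in\SPACE(\sigma)$. Let
$L$ be the language of Lemma~\ref{lem:diagonal} for the space bound $n$.
Choose a constant $C$ such that, for large $x$, the instance
$(E_x,(0\cup1)^*)$ given by Lemma~\ref{lem:regex} has length at most $C|x|$.

For each $j\in\{0,\dots,C-1\}$, consider the machine that decides $L$ by
padding this instance to length $C|x|+j$, running the algorithm for $\EQ$, and
reversing the answer. It recomputes each bit of the instance when that bit is
needed, so it uses space $O(\sigma(Cn+j)+\log n)$. By
Lemma~\ref{lem:diagonal}, $\sigma(Cn+j)=\Omega(n)$. This holds for each of the
finitely many $j$, so $\sigma(n)=\Omega(n)$.

If $S=o(n)$, it follows that $R\log W=\Omega(n)$. For polynomial volume we have
$\log W=O(\log n)$. In general we may take $\log W=O(R\log n)$, as in
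Corollary~\ref{cor:space}. These give the two bounds on $R$.
\qed\end{proof}

Theorem~\ref{thm:memory} uses the diagonal language directly.

\begin{proof}
Take $L=L_S$. The mapper sends the first $\lfloor\log n\rfloor$ input pairs to
a single key and discards the others. The reducer receives $O(\log^2n)=O(S)$
symbols and knows $n$. It can therefore decide membership in $L_S$ in space
$O(S)$ and time $2^{O(S)}$, and it outputs no values if and only if
$x\in L_S$.

If a program decides $L_S$ with memory $S'=o(S)$, polynomial volume and $R'$
rounds, then $L_S\in\SPACE(S'+R'\log n)$ by Theorem~\ref{thm:main}. By
Lemma~\ref{lem:diagonal}, $R'\log n=\Omega(S)$.
\qed\end{proof}

Finally, we prove Theorem~\ref{thm:timehierarchy}.

\begin{proof}
Choose a rational $\gamma$ with $\max(\alpha,(\alpha+\beta)/2)<\gamma<1$, and
let $S=\lceil n^\gamma\rceil$. The one-round program above shows that
$L_S\in\mrc[1,2^n]$. By Theorem~\ref{thm:time}, every language in
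$\mrc[n^\alpha,n^\beta]$ can be decided in space
\[
 O\bigl(n^{(\alpha+\beta)/2}\sqrt{\log n}+n^\alpha\log n\bigr)=o(S),
\]
regardless of the memory exponent $c$ of its program. By
Lemma~\ref{lem:diagonal}, $L_S$ is not such a language.
\qed\end{proof}

We close with a collapse that complements Theorem~\ref{thm:memory}. When time
is unrestricted and the relevant part of the input fits on one processor, the
first $S/\log n$ rounds add no power at all.

\begin{corollary}
Let $\log^2n\le S\le n$, and suppose membership in $L$ depends only on the
length of the input and its first $\lfloor S/\log n\rfloor$ bits. If $L$ is
decided with memory $O(S)$, polynomial volume and $O(S/\log n)$ rounds, then it
is decided in one round by a single reducer with memory $O(S)$ and
unrestricted time.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, $L\in\SPACE(S)$. Send the relevant input pairs,
which have total length $O(S)$, to one reducer. It runs the sequential
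algorithm, answering $0$ whenever another input bit is read.
\qed\end{proof}

\section{Discussion and Open Problems}\label{sec:open}

We have shown that, as far as sequential space is concerned, the rounds and
the memory of a uniform deterministic MapReduce computation add rather than
multiply. This gives nearly linear round lower bounds, and hierarchies for
memory and time, without any hypothesis.

The simulations take exponential time, and our hard languages are not known to
be in P. In particular, we have not removed the ETH from the polynomial-time
hierarchies of~\cite{Fish15}. Can $2^n$ be replaced by a polynomial in
Theorem~\ref{thm:timehierarchy}, even for $\alpha=0$ and $\beta=1$?

Other questions concern the reach of Theorem~\ref{thm:main}. A shared random
seed of $\ell$ bits can be handled in $O(\ell)$ additional space by trying all
seeds, but private coins are too numerous to store. Does
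Theorem~\ref{thm:lower} hold for programs that use them? With no limit on the
number of processors, can the term $R^2\log n$ in Corollary~\ref{cor:space} be
reduced? Finally, does a similar bound hold when a processor may read the
previous round's data adaptively, as in the model of
Behnezhad~et~al.~\cite{Behnezhad19}? This last question is a parallel form of
Williams's problem~\cite{Williams25} of extending his simulation to
random-access machines.

\end{document}
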